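# ON A LIPSCHITZ PSEUDO-INVERSE AND THE STABILITY OF NEWTON'S METHOD FOR CONVEX SET VALUED MAPS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a closed convex process between Hilbert spaces, and let $A$ be a bounded linear operator with $A+F$ onto. We construct a right inverse of $A+F$ which extends the Moore–Penrose inverse. It is Lipschitz in the right-hand side, with any prescribed constant above the modulus of regularity. On bounded, uniformly regular families of operators it is also Lipschitz in $A$, for the operator norm. It is computed by projections onto the graph of $F$, and neither the constants nor the number of projections depend on the dimension. For Lipschitz solution maps with closed convex graph, a second scheme reaches accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ projections, with a Lipschitz constant independent of $\varepsilon$. For Aubin continuous generalized equations whose set valued part has a closed convex graph, we obtain a rule for the Newton step which makes the limit locally Lipschitz in the parameter. The derivative need only be continuous at the reference solution.

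*2020 Mathematics Subject Classification:* 49J53, 65J15, 49M15, 47H04, 90C31.

*Key words and phrases:* Newton's method, generalized equations, Aubin continuity, convex process, pseudo-inverse, center-Hölder continuity.

## 1. Introduction

Let $X$, $Y$ be real Hilbert spaces, let $f\colon X\to Y$ be Fréchet differentiable, and let $F\colon X\to 2^Y$ have a closed graph. We consider the generalized equation

$$y\in f(x)+F(x) \tag{1.1}$$

with parameter $y$, together with Newton's method

$$y\in f(x_n)+\nabla f(x_n)(x_{n+1}-x_n)+F(x_{n+1})\quad(n\ge0). \tag{1.2}$$

Suppose that $x^*$ solves (1.1) for $y=0$ and that $(f+F)^{-1}$ is Aubin continuous at $(0,x^*)$. Dontchev [5] showed that convergent Newton sequences exist uniformly in $y$, with quadratic rate if $\nabla f$ is Lipschitz. Pietrus [11] treated Hölder derivatives. Argyros [1] obtained a linear rate under the center condition

$$\|\nabla f(x)-\nabla f(x^*)\|\le L_0\|x-x^*\|^{\lambda_0}. \tag{1.3}$$

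These are existence theorems. Inclusion (1.2) usually has many solutions, and in [1] the iterate $x_{n+1}$ is selected with the help of the solution it is meant to approach. Aubin continuity says that the *problem* is Lipschitz stable. We ask for a computable choice of the steps which makes the *method* equally stable.

For $F=0$ one uses the Moore–Penrose inverse [3]. Its norm is the modulus of regularity of $A$, and for matrices of full row rank Wedin [16] proved

$$\|A^\dagger-B^\dagger\|\le\sqrt2\,\|A^\dagger\|\,\|B^\dagger\|\,\|A-B\|. \tag{1.4}$$

For inequalities and cone constraints, the standard substitute is Robinson's step of least norm [15]. Its sensitivity to $y$ and to $A$ is not controlled by the modulus of regularity, even for two inequalities in the plane (Example 2.2).

In $\mathbf R^n$ one can use the Steiner point of a truncated solution set [2]. This costs a factor of order $\sqrt n$, and there is no such Lipschitz selector in infinite dimensions [12]. Theorems of Bartle–Graves type give selections which are continuous and calm [6], or pointwise Lipschitz on a dense set [10], but they provide no algorithm.

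Our replacement for $A^\dagger$ is as follows. Let the graph of $F$ be a closed convex cone, and let $\Pi$ be the projection onto it. To solve $y\in Ax+F(x)$ with a desired Lipschitz constant $L$, find $N$ pairs $(\xi_k,v_k)$ such that

$$(\xi_k,v_k)=\Pi\big(A^*r_k-L^{-2}s_k,\ r_k\big),\qquad r_k=y-\sum_{j=1}^k(A\xi_j+v_j),\qquad s_k=\sum_{j=k}^N\xi_j, \tag{1.5}$$

and return $s_1$. Thus, with the other pairs fixed, $(\xi_k,v_k)$ minimizes

$$\|r_k\|^2+L^{-2}\|s_k\|^2+\|(\xi_k,v_k)\|^2$$

over the graph of $F$. The residual $r_k$ counts the earlier corrections, while the penalty $s_k$ counts the later ones.

We prove the following.

- If $A+F$ is onto and $L$ exceeds its modulus of regularity, (1.5) converges linearly as $N\to\infty$ to an $L$-Lipschitz right inverse. This inverse obeys an estimate of the type (1.4) and is computable in a dimension-free number of operations (Theorem 3.1).
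- For a Lipschitz solution map with closed convex graph, an $N\times N$ array of projections has exponentially small error and is $L$-Lipschitz for every $N$. No surjectivity is needed (Theorem 3.3).
- If $F$ has a convex graph, the hypotheses of [1] yield a rule for (1.2) whose limit is Lipschitz in $y$, with constant arbitrarily close to the Aubin modulus (Theorem 4.1).
- If the graph is a convex cone, $\nabla f$ is Lipschitz and the linearizations are bounded and uniformly regular, the Newton iterates are uniformly Lipschitz for small $y$. Moreover, a Newton flow gives a solution map which is Lipschitz on bounded sets, with no smallness condition (Theorem 4.3).

For one fixed $A$, the bare existence of a Lipschitz right inverse can also be extracted from the transfinite proof of Kirszbraun's theorem (see [4] for that proof). That route gives no formula. It also needs a Hilbert norm on the parameter, which the operator norm is not. Our estimates instead telescope an indefinite quadratic form, a device familiar from cascades of contractions [13] and monotone forward–backward systems [9].

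Our results cover equations, inequalities, cone constraints and convex constraints on $x$. They do not cover general normal cone maps, whose graphs are not convex.

## 2. Preliminaries

We write $U(x,r)$ for the closed ball with center $x$ and radius $r$, and $e(C,D)=\sup_{x\in C}\operatorname{dist}(x,D)$ for the excess. Products of Hilbert spaces carry the Hilbert norm.

A map $S\colon Y\to2^X$ is *Aubin continuous* at $(\bar y,\bar x)\in\operatorname{Graph}S$ with constant $\kappa$ if, for some $r>0$,

$$e\big(S(y)\cap U(\bar x,r),S(y')\big)\le\kappa\|y-y'\|\quad\text{for all }y,y'\in U(\bar y,r).$$

We need the Lyusternik–Graves theorem in the following form [7, Section 5E].

**Lemma 2.1.** *Let $\Phi\colon X\to2^Y$ have a graph which is locally closed at $(0,0)$, and let $\Phi^{-1}$ be Aubin continuous at $(0,0)$ with constant $\kappa$. Let $g(0)=0$, and let $g$ be Lipschitz near $0$ with a constant $\varepsilon$ such that $\kappa\varepsilon<1$. Then $(\Phi+g)^{-1}$ is Aubin continuous at $(0,0)$ with every constant larger than $\kappa/(1-\kappa\varepsilon)$.*

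The projection $\Pi$ onto a closed convex set satisfies

$$\|\Pi g-\Pi g'\|^2\le\langle g-g',\Pi g-\Pi g'\rangle. \tag{2.1}$$

If the set is a cone $\Gamma$, then $\Pi$ is positively homogeneous and

$$\langle g,\gamma\rangle\le\langle\Pi g,\gamma\rangle\quad\text{for all }\gamma\in\Gamma. \tag{2.2}$$

The map $F$ is a *closed convex process* if its graph $\Gamma\subset X\times Y$ is a closed convex cone. In that case $F(x)+F(x')\subset F(x+x')$. For a bounded linear $A\colon X\to Y$, the *modulus of regularity* of $A+F$ is

$$M(A)=\sup_{\|y\|\le1}\operatorname{dist}\big(0,(A+F)^{-1}(y)\big).$$

It is finite exactly when $A+F$ is onto [14]. For $0<M<L$ with $L\ge1$ we put

$$\mathcal A=\{A:\ \|A\|\le1,\ M(A)\le M\},\qquad\theta=1-\frac ML,\qquad\rho=\Big(1+\frac{\theta^2}{8L^2}\Big)^{-1/2}. \tag{2.3}$$

The conditions $\|A\|\le1\le L$ are only a normalization. For any bounded family of operators they hold once the norm of $X$ is multiplied by a large constant. Estimates (3.1) and (3.2) below are invariant under this change.

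**Example 2.2.** For small $t>0$, consider the system $Ax\ge y$ in $\mathbf R^2$ given by

$$x_2+tx_1\ge y_1,\qquad x_2-tx_1\ge y_2.$$

The point $(0,\max\{y_1,y_2\})$ is a solution, so $M(A)\le1$. The least norm solution is $(0,1)$ for $y=(1,1)$, and it is $(t,1)$ for $y=(1+t^2,1-t^2)$. So a change of order $t^2$ in $y$ moves it by $t$. Dividing the two rows by $1\pm t^2$ shows that a change of order $t^2$ in $A$ does the same.

## 3. Analysis of system (1.5) and of a finite scheme

Our main result is the following.

**Theorem 3.1.** *Let $F\colon X\to2^Y$ be a closed convex process, and let $M,L,\mathcal A,\theta,\rho$ be as in (2.3). For $A\in\mathcal A$, $y\in Y$ and $N\ge1$, system (1.5) has exactly one solution. Write $A_N^\sharp y=s_1$. Then:*

(a) *The limit $A^\sharp y=\lim_NA_N^\sharp y$ exists and solves $y\in Ax+F(x)$, and*

$$\|A^\sharp y-A_N^\sharp y\|\le6L\theta^{-1}\rho^N\|y\|.$$

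*The map $A^\sharp$ is positively homogeneous. If $F=0$, then $A^\sharp=A^\dagger$.*

(b) *For all $A,B\in\mathcal A$ and $y,y'\in Y$,*

$$\|A^\sharp y-A^\sharp y'\|\le L\|y-y'\|, \tag{3.1}$$

$$\|A^\sharp y-B^\sharp y\|\le77\,\theta^{-2}L^2\,\|A-B\|\,\|y\|. \tag{3.2}$$

*The same bounds hold for $A_N^\sharp$ and $B_N^\sharp$, for every $N$.*

(c) *For $0<\varepsilon\le\frac12$, a vector within $\varepsilon\|y\|$ of $A^\sharp y$ can be computed with*

$$O\Big((L/\theta)^6\log^4\frac L{\theta\varepsilon}\Big)$$

*vector operations and evaluations of $\Pi$, $A$ and $A^*$. The implied constant is absolute.*

*Proof.* Put $\gamma_k=(\xi_k,v_k)$, $g_k=(A^*r_k-L^{-2}s_k,\,r_k)$, $r_0=y$ and $s_{N+1}=0$.

*Step 1: solvability.* The vector $g=(g_k)$ is an affine function of $\gamma=(\gamma_k)$, say $g(\gamma)=g(0)-\mathcal B\gamma$. With $\eta_k=A\xi_k+v_k$ we have

$$\langle\mathcal B\gamma,\gamma\rangle=\sum_{j\le k}\langle\eta_j,\eta_k\rangle+L^{-2}\sum_{j\ge k}\langle\xi_j,\xi_k\rangle\ge0,$$

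because $2\sum_{j\le k}\langle\eta_j,\eta_k\rangle=\|\sum\eta_k\|^2+\sum\|\eta_k\|^2$, and likewise for the $\xi_k$.

The map $(\xi,v)\mapsto A\xi+v$ has norm at most $\sqrt2$, and taking partial sums has norm at most $N$. Hence $\|\mathcal B\|\le3N$. For $t=(4N)^{-2}$ it follows that

$$\|I-t(I+\mathcal B)\|^2\le1-2t+16N^2t^2=1-t.$$

Thus, with $\Pi$ acting on each component, the map

$$\gamma\mapsto\Pi\big(\gamma+t(g(\gamma)-\gamma)\big) \tag{3.3}$$

is a contraction with factor $\sqrt{1-t}$. A point $\gamma$ is fixed by it exactly when $\gamma\in\Gamma^N$ and $g(\gamma)-\gamma$ is normal to $\Gamma^N$ at $\gamma$. This is equivalent to (1.5). Existence and uniqueness follow, and so does positive homogeneity in $y$.

*Step 2: the basic inequality.* Take a second solution of (1.5), marked by primes, with data $B$, $y'$ and length $N'\ge N$. Let $\Delta$ denote an unprimed quantity minus the primed one. Set

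$$E=A-B,\qquad\delta=\|E\|,\qquad Q_k=\|\Delta r_k\|^2-L^{-2}\|\Delta s_{k+1}\|^2.$$

For $1\le k\le N$ we have

$$A\Delta\xi_k+\Delta v_k=\Delta r_{k-1}-\Delta r_k-E\xi_k',\qquad\Delta\xi_k=\Delta s_k-\Delta s_{k+1}.$$

Therefore (2.1) gives

$$\begin{aligned}\|\Delta\gamma_k\|^2\le\langle\Delta g_k,\Delta\gamma_k\rangle={}&\langle\Delta r_k,\Delta r_{k-1}-\Delta r_k\rangle+L^{-2}\langle\Delta s_k,\Delta s_{k+1}-\Delta s_k\rangle\\&-\langle\Delta r_k,E\xi_k'\rangle+\langle r_k',E\Delta\xi_k\rangle.\end{aligned}$$

Applying $2\langle a,b-a\rangle\le\|b\|^2-\|a\|^2$ to the first two terms, we get

$$2\|\Delta\gamma_k\|^2\le Q_{k-1}-Q_k+2\delta\|\Delta r_k\|\,\|\gamma_k'\|+2\delta\|r_k'\|\,\|\Delta\gamma_k\|. \tag{3.4}$$

If $B=A$ and $N'=N$, then $Q_0\ge Q_N=\|\Delta r_N\|^2\ge0$. This is (3.1) for $A_N^\sharp$.

*Step 3: decay.* Compare a solution with the zero solution, which belongs to $y'=0$. By (3.4), the numbers $q_k=\|r_k\|^2-L^{-2}\|s_{k+1}\|^2$ satisfy

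$$2\|\gamma_k\|^2\le q_{k-1}-q_k,\qquad\|y\|^2\ge q_0\ge\dots\ge q_N=\|r_N\|^2. \tag{3.5}$$

In particular $\|s_{k+1}\|\le L\|r_k\|$, and so $\|s_k\|\le L\|r_k\|+\|\gamma_k\|$.

Fix $1\le k\le N$. Since $M(A)\le M$, there is $(\xi,v)\in\Gamma$ with $A\xi+v=r_k$ and $\|\xi\|\le M\|r_k\|$. Then $\|(\xi,v)\|\le(1+2M)\|r_k\|$, and (2.2) yields

$$\|r_k\|^2-L^{-2}M\|r_k\|\,\|s_k\|\le\langle g_k,(\xi,v)\rangle\le(1+2M)\|r_k\|\,\|\gamma_k\|.$$

Inserting the bound for $\|s_k\|$, we find

$$\theta\|r_k\|\le(1+2M+ML^{-2})\|\gamma_k\|\le4L\|\gamma_k\|. \tag{3.6}$$

Since $q_k\le\|r_k\|^2$, (3.5) and (3.6) give $q_{k-1}-q_k\ge\theta^2q_k/(8L^2)$. Hence

$$q_k\le\rho^{2k}\|y\|^2,\qquad\|r_N\|\le\rho^N\|y\|. \tag{3.7}$$

Let $m=\lceil16L^2\theta^{-2}\rceil$. Then $m\le17L^2\theta^{-2}$, and $\rho^m\le\frac12$ by Bernoulli's inequality. Put $\gamma_j=0$ for $j>N$. By (3.5), (3.7) and the Cauchy–Schwarz inequality,

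$$\sum_{k<j\le k+m}\|\gamma_j\|\le3L\theta^{-1}\rho^k\|y\|,\qquad\text{and hence}\qquad\sum_{j>k}\|\gamma_j\|\le6L\theta^{-1}\rho^k\|y\|. \tag{3.8}$$

*Step 4: proof of* (a). Use (3.4) with $B=A$, $y'=y$ and $N'>N$. Then

$$-L^{-2}\|\Delta s_1\|^2=Q_0\ge Q_N\ge-L^{-2}\|s'_{N+1}\|^2.$$

By (3.8),

$$\|A_N^\sharp y-A_{N'}^\sharp y\|\le\|s'_{N+1}\|\le6L\theta^{-1}\rho^N\|y\|.$$

So the limit exists, at the stated rate. Moreover

$$(s_1,\ y-r_N-As_1)=\sum_k\gamma_k\in\Gamma.$$

As $\Gamma$ is closed and $r_N\to0$, the limit solves $y\in Ax+F(x)$.

If $F=0$, then $\xi_k=A^*r_k-L^{-2}s_k$. With $P$ the orthogonal projection onto $\ker A$, this gives $(L^2+1)P\xi_k=-Ps_{k+1}$. By descending induction all $P\xi_k$ vanish. Thus $A^\sharp y$ is the solution orthogonal to $\ker A$, which is $A^\dagger y$.

*Step 5: proof of* (3.2). Now let $y'=y$ and $N'=N$, so that $Q_0=-L^{-2}\|\Delta s_1\|^2$ and $Q_N\ge0$. Put

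$$H=\sum_{k=1}^N\big(2\delta\|\Delta r_k\|\,\|\gamma_k'\|+\delta^2\|r_k'\|^2\big).$$

Bound the last term of (3.4) by $\delta^2\|r_k'\|^2+\|\Delta\gamma_k\|^2$. Summing up to $N$, and then up to $k$, we obtain

$$L^{-2}\|\Delta s_1\|^2+\sum_{j=1}^N\|\Delta\gamma_j\|^2\le H,\qquad Q_k\le H. \tag{3.9}$$

Since $\Delta s_{k+1}=\Delta s_1-\sum_{j\le k}\Delta\xi_j$, the first inequality and Cauchy–Schwarz give $\|\Delta s_{k+1}\|^2\le(L^2+k)H$. The second then gives

$$\|\Delta r_k\|^2\le(2+kL^{-2})H.$$

For $im<k\le(i+1)m$ we have $2+kL^{-2}\le19(i+1)\theta^{-2}$. Using (3.8) and $\sum_{i\ge0}2^{-i}\sqrt{i+1}\le\sqrt8$, we get

$$\sum_k\|\Delta r_k\|\,\|\gamma_k'\|\le3\sqrt{152}\,L\theta^{-2}\|y\|\sqrt H\le37L\theta^{-2}\|y\|\sqrt H.$$

Also $\sum_k\|r_k'\|^2\le8L^2\theta^{-2}\|y\|^2$, by (3.5) and (3.6).

With $z=\delta L\theta^{-2}\|y\|$ we therefore have $H\le74z\sqrt H+8z^2$, and so $\sqrt H\le77z$. By (3.9), $\|\Delta s_1\|\le77Lz$. This is (3.2) for finite $N$. Letting $N\to\infty$ here and in Step 2 proves (b).

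*Step 6: proof of* (c). By (a), some $N=O\big(L^2\theta^{-2}\log\frac L{\theta\varepsilon}\big)$ gives a truncation error of at most $\varepsilon\|y\|/2$.

Iterate (3.3) from $0$. The fixed point has norm at most $\|y\|$ by (3.5), and the error in $s_1$ is at most $\sqrt N$ times the error in $\gamma$. So $O(N^2\log(N/\varepsilon))$ iterations suffice. Each of them takes $O(N)$ operations. $\square$

**Remark 3.2.** By homogeneity, no right inverse of $A+F$ on $Y$ has a Lipschitz constant below $M(A)$. For fixed $\theta$, the order $L^2$ in (3.2) is already attained by inverses of real numbers.

The theorem fails for general Banach spaces, even when $F=0$. A quotient map of $\ell_1$ onto $\ell_2$ has no bounded linear right inverse, and hence by [8] no Lipschitz one.

Part (c) approximates a Lipschitz map. The next scheme stops after finitely many projections, and its output is itself Lipschitz.

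Let $S\colon Y\to2^X$ have a nonempty closed convex graph $G$. Let $\Pi_G$ be the projection onto $G$ for the norm $(L^2\|y\|^2+\|x\|^2)^{1/2}$. Given $y\in Y$ and a starting point $u\in X$, put $y_{i0}=y$, $x_{0j}=u$ and

$$(y_{ij},x_{ij})=\Pi_G(y_{i,j-1},x_{i-1,j})\quad(1\le i,j\le N),\qquad T_N(y,u)=\frac1N\sum_{j=1}^Nx_{Nj}. \tag{3.10}$$

The first column is the method of alternating projections. Each further column uses the parameter values left over by the preceding one.

**Theorem 3.3.** *Let $S$ be as above, let $0<M<L$, and suppose that*

$$e(S(y),S(y'))\le M\|y-y'\|\quad\text{for all }y,y'\in\operatorname{dom}S.$$

*Then, for every $N$ and all $y,y'\in Y$ and $u,u'\in X$,*

$$\|T_N(y,u)-T_N(y',u')\|^2\le L^2\|y-y'\|^2+\|u-u'\|^2. \tag{3.11}$$

*If $u\in S(y)$, then $T_N(y,u)=u$. For all $y\in\operatorname{dom}S$ and $u\in X$,*

$$\operatorname{dist}\big(T_N(y,u),S(y)\big)\le2c^{3/2}\omega^N\operatorname{dist}(u,S(y)), \tag{3.12}$$

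*where*

$$c=\frac{L^2+M^2}{L^2-M^2},\qquad\omega=\frac{2LM}{L^2+M^2}<1.$$

*Proof.* After multiplying the norm of $Y$ by $L$, we may assume that $L=1$ and $M<1$. For two inputs, nonexpansiveness of $\Pi_G$ gives

$$\|\Delta y_{ij}\|^2+\|\Delta x_{ij}\|^2\le\|\Delta y_{i,j-1}\|^2+\|\Delta x_{i-1,j}\|^2.$$

The sum over the array telescopes and yields

$$\sum_j\|\Delta x_{Nj}\|^2\le N\|\Delta y\|^2+N\|\Delta u\|^2.$$

This implies (3.11). If $u\in S(y)$, the array is constant.

To prove (3.12), continue the array to all $i\ge1$, keeping $1\le j\le N$. Put $d=\operatorname{dist}(u,S(y))$ and

$$a_{ij}=\|y_{ij}-y_{i-1,j}\|^2\quad(i\ge2),\qquad b_{ij}=\|x_{ij}-x_{i-1,j}\|^2\quad(i\ge1).$$

Note that $a_{i0}=0$. The number $b_{1j}$ is at most the squared distance from $(y_{1,j-1},u)$ to $G$. That squared distance is at most $d^2$ for $j=1$, and at most $b_{1,j-1}$ for $j>1$. Hence $b_{1j}\le d^2$ for all $j$.

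Let $i\ge2$. The point $x_{ij}$ is the point of $S(y_{ij})$ nearest to $x_{i-1,j}$, and $x_{i-1,j}\in S(y_{i-1,j})$. Therefore $b_{ij}\le M^2a_{ij}$.

Put $\beta=(1+M^2)/2$ and $\alpha=\beta/M^2$, so that $(\alpha-1)M^2=1-\beta$. Comparing the projections at $(i,j)$ and $(i-1,j)$, we obtain

$$\beta a_{ij}+\alpha b_{ij}\le a_{ij}+b_{ij}\le a_{i,j-1}+b_{i-1,j}.$$

Multiply by $\beta^j$ and sum over $j$. The terms in $a$ telescope, and $W_i=\sum_j\beta^jb_{ij}$ satisfies $\alpha W_i\le W_{i-1}$.

We have $W_1\le d^2\beta/(1-\beta)=cd^2$ and $\alpha\beta=\omega^{-2}$. Consequently

$$b_{ij}\le\beta^{-N}W_i\le cd^2\omega^{2N}\alpha^{N+1-i}.$$

Thus $x_{ij}$ converges to some $\bar x_j$ as $i\to\infty$. Since $1-\alpha^{-1/2}\ge\frac12(1-\alpha^{-1})=1/(2c)$,

$$\|x_{Nj}-\bar x_j\|\le2c^{3/2}\omega^Nd.$$

We finally show by induction on $j$ that $y_{ij}\to y$ and $\bar x_j\in S(y)$. Suppose that $y_{i,j-1}\to y$, which holds for $j=1$. By continuity $y_{ij}$ tends to some $\bar y$, and $\Pi_G(y,\bar x_j)=(\bar y,\bar x_j)$. So $(y-\bar y,0)$ is normal to $G$ at $(\bar y,\bar x_j)$. Testing it against any point $(y,x)\in G$ gives $\|y-\bar y\|^2\le0$, which completes the induction.

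The mean of the $\bar x_j$ lies in the convex set $S(y)$, and (3.12) follows. $\square$

For a fixed ratio $M/L$, relative accuracy $\varepsilon$ thus costs $O(\log^2(1/\varepsilon))$ projections. Those on one antidiagonal can be done in parallel. We do not know whether the exponent $2$ can be lowered. The theorem applies to every finite system $Ax\le y$, with $M$ its Hoffman constant.

## 4. Convergence analysis of method (1.2)

We first work under the following assumptions, which are implied by those of [1] when the graph of $F$ is convex.

**(H)** *$F$ has a closed convex graph. The point $x^*$ solves (1.1) for $y=0$. The map $f$ is Fréchet differentiable near $x^*$, and $\nabla f$ is continuous at $x^*$. The map $(f+F)^{-1}$ is Aubin continuous at $(0,x^*)$ with constant $\kappa$.*

By a translation, and by moving a constant from $f$ to $F$, we may assume that $x^*=0$, $f(0)=0$ and $0\in F(0)$. Put $A=\nabla f(0)$ and $\varphi=f-A$. Fix any $\kappa'>\kappa$, and choose $\kappa<\kappa_1<L<\kappa'$.

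By the mean value inequality, the Lipschitz constant of $\varphi$ on $U(0,r)$ tends to $0$ with $r$. So Lemma 2.1 gives $c_0>0$ such that, for $\|w\|\le c_0$, the inclusion $w\in Ax+F(x)$ has a solution with $\|x\|\le\kappa_1\|w\|$.

Choose $\tau>0$ such that $M:=(\kappa_1^2+\tau^2/c_0^2)^{1/2}<L$. On $X\times\mathbf R$ define $\hat A(x,t)=Ax$. Let $\hat F$ be the closed convex process whose graph is the closure of

$$\{((tx,t\tau),tv):\ t\ge0,\ v\in F(x)\}.$$

Taking $t=1$ and $\|w\|=c_0$ shows that $\hat A+\hat F$ has modulus at most $M$. The graph of $F$ is closed, convex and contains the origin, so

$$v\in\hat F(x,t)\ \text{ and }\ t<\tau\quad\Longrightarrow\quad v\in F(x). \tag{4.1}$$

Apply Theorem 3.1, with the normalization explained after (2.3). Let $\Psi(w)$ be the $X$-component of $\hat A^\sharp w$. Then $\Psi$ is $L$-Lipschitz on $Y$, $\Psi(0)=0$, and by (4.1)

$$w\in A\Psi(w)+F(\Psi(w))\quad\text{whenever }\|w\|<\tau/L. \tag{4.2}$$

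We select the Newton step by the equation

$$x_{n+1}=\Psi\big(y-\varphi(x_n)-\nabla\varphi(x_n)(x_{n+1}-x_n)\big). \tag{4.3}$$

This rule uses the reference solution, but no solution of the perturbed problem.

**Theorem 4.1.** *Assume* (H), *and let $\kappa'>\kappa$ and $0<\alpha<1$. Then there are $\sigma,b>0$ with the following property. For $y\in U(0,b)$ and $x_0\in U(x^*,\sigma)$, rule (4.3) determines exactly one sequence. This sequence satisfies (1.2) and converges to a solution $x(y)$ of (1.1) which does not depend on $x_0$. Moreover $x(0)=x^*$, and*

$$\|x(y)-x(y')\|\le\kappa'\|y-y'\|,\qquad\|x_{n+1}-x(y)\|\le\alpha\|x_n-x(y)\|.$$

*Under* (1.3), *the factor $\alpha$ can be replaced by*

$$2\kappa'L_0\big(\kappa'\|y\|+\|x_n-x(y)\|\big)^{\lambda_0}.$$

*If $\nabla f$ is $\lambda$-Hölder near $x^*$, the convergence has order at least $1+\lambda$, uniformly in $y$.*

*Proof.* Choose $\varepsilon>0$ such that

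$$L\le\kappa'(1-L\varepsilon),\qquad2\kappa'\varepsilon\le\alpha.$$

Then choose $\sigma$ and $b$ such that $\|\nabla\varphi\|\le\varepsilon$ on $U(0,3\sigma)$ and

$$\kappa'b\le\sigma,\qquad b+7\varepsilon\sigma<\tau/L.$$

For $\|y\|\le b$, the map $x\mapsto\Psi(y-\varphi(x))$ sends $U(0,\sigma)$ into itself and contracts by the factor $L\varepsilon$. Its fixed point $x=x(y)$ solves (1.1), by (4.2). It vanishes at $y=0$ and is Lipschitz in $y$ with constant $L/(1-L\varepsilon)\le\kappa'$.

Suppose that $\|x_n-x\|\le2\sigma$, as is true for $n=0$. Then $x_n\in U(0,3\sigma)$. The right side of (4.3) is a contraction of $X$ in the variable $x_{n+1}$, so $x_{n+1}$ exists and is unique. Subtracting $x=\Psi(y-\varphi(x))$ gives

$$\|x_{n+1}-x\|\le L\|\varphi(x)-\varphi(x_n)-\nabla\varphi(x_n)(x-x_n)\|+L\varepsilon\|x_{n+1}-x\|.$$

Hence

$$\|x_{n+1}-x\|\le\kappa'\|f(x)-f(x_n)-\nabla f(x_n)(x-x_n)\|\le2\kappa'\varepsilon\|x_n-x\|. \tag{4.4}$$

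This continues the induction and proves the linear rate.

The argument of $\Psi$ in (4.3) has norm at most $b+3\varepsilon\sigma+4\varepsilon\sigma<\tau/L$. So (4.2) applies to it, and this is precisely (1.2). The last two assertions follow from the first inequality in (4.4) and the mean value inequality. $\square$

Under (H) the derivative may be discontinuous away from $x^*$, so the individual Newton iterates need not be continuous in $y$. Freezing the derivative and using (3.10) gives a finite method whose output is Lipschitz.

Let $\hat S=(\hat A+\hat F)^{-1}$. It satisfies the hypothesis of Theorem 3.3, because $\hat S(w)+\hat S(w'-w)\subset\hat S(w')$. Let $\Psi_N(w)$ be the $X$-component of the corresponding $T_N(w,0)$, and put

$$u_0=0,\qquad u_{n+1}=\Psi_N(y-\varphi(u_n)).$$

**Corollary 4.2.** *Assume* (H), *and let $\kappa'>\kappa$. There are $b,C>0$ and $\nu<1$, independent of $N$, such that $y\mapsto u_N$ is $\kappa'$-Lipschitz on $U(0,b)$ and*

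$$\operatorname{dist}\big(u_N,(f+F)^{-1}(y)\big)\le C\nu^N\|y\|\quad\text{for }y\in U(0,b).$$

*Computing $u_N$ takes $N$ evaluations of $f$ and $N^3$ projections onto the graph of $\hat S$.*

*Proof.* Take $\varepsilon,\sigma,b$ from the previous proof. Since $L(1+\varepsilon\kappa')\le\kappa'$, induction shows that every $u_n$ is $\kappa'$-Lipschitz in $y$, vanishes at $y=0$, and lies in $U(0,\sigma)$. Also

$$\|u_{n+1}-u_n\|\le(L\varepsilon)^nL\|y\|.$$

Put $w=y-\varphi(u_N)$ and $\nu=\max\{\omega,L\varepsilon\}$. By (3.12) there is $(\tilde x,t)\in\hat S(w)$ within $O(\omega^N\|y\|)$ of $T_N(w,0)$. Thus

$$\|(\tilde x,t)\|=O(\|y\|),\qquad\|\tilde x-u_N\|=O(\nu^N\|y\|),$$

with constants independent of $N$.

For small $b$, (4.1) shows that $\tilde x$ solves (1.1) with the parameter $y+\varphi(\tilde x)-\varphi(u_N)$. By Aubin continuity, $\tilde x$ lies within $\kappa\varepsilon\|\tilde x-u_N\|$ of $(f+F)^{-1}(y)$. $\square$

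Estimate (3.2) lets us use the pseudo-inverse of the current derivative, as one does for equations. The result is then no longer confined to a small neighborhood.

**Theorem 4.3.** *Let $F$ be a closed convex process, let $\mathcal A,L,\theta$ be as in (2.3), and let $f(0)=0$. Suppose that on the ball $\|x\|<R$, where $0<R\le\infty$, the derivative $\nabla f$ is $\ell$-Lipschitz and takes its values in $\mathcal A$. For $b>0$ put $h=77\theta^{-2}L^2\ell b$.*

(a) *If $Lb<R$ and $\|y\|\le b$, the Newton flow*

$$\dot x=\nabla f(x)^\sharp y,\qquad x(0)=0,$$

*has exactly one solution on $[0,1]$. Its endpoint solves (1.1), has norm at most $L\|y\|$, and is $Le^h$-Lipschitz in $y\in U(0,b)$. For $R=\infty$ this defines a right inverse of $f+F$ on all of $Y$ which is Lipschitz on bounded sets.*

(b) *Let $2Lb<R$, $h\le1$ and $\|y\|\le b$. Put $x_0=0$, $e_0=y$ and*

$$d_n=\nabla f(x_n)^\sharp e_n,\qquad x_{n+1}=x_n+d_n,\qquad e_{n+1}=f(x_n)+\nabla f(x_n)d_n-f(x_{n+1}).$$

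*Then $\{x_n\}$ satisfies (1.2) and converges to a solution $x$ of (1.1), with*

$$\|x_n-x\|\le2Lb\,(\ell L^2b/2)^{2^n-1}.$$

*Every $x_n$, and the limit $x$, is $Le^{4h}$-Lipschitz in $y\in U(0,b)$.*

*Proof.* (a) By (3.1) and (3.2), the vector field is bounded by $L\|y\|$, is $h$-Lipschitz in $x$, and is $L$-Lipschitz in $y$. The Picard–Lindelöf theorem and Gronwall's inequality give existence, uniqueness and both bounds.

For every $t$ we have $(\dot x,\ y-\nabla f(x)\dot x)\in\Gamma$. Since $\Gamma$ is closed and convex, integration over $[0,1]$ gives $(x(1),\ y-f(x(1)))\in\Gamma$. This is (1.1).

(b) We have $\|d_n\|\le L\|e_n\|$ and $\|e_{n+1}\|\le\frac12\ell L^2\|e_n\|^2$. By induction,

$$\|e_n\|\le b\,(\ell L^2b/2)^{2^n-1}\le2^{-n}b,\qquad\|x_n\|\le2Lb(1-2^{-n}).$$

So the sequence is well defined and converges at the stated rate.

The inclusion

$$y-e_n\in f(x_n)+F(x_n)$$

holds for $n=0$. Adding $e_n\in\nabla f(x_n)d_n+F(d_n)$ to it gives (1.2), which is the same inclusion for $n+1$. Since $\Gamma$ is closed, the limit solves (1.1).

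Now take two parameters in $U(0,b)$. Put

$$p_n=\|\Delta x_n\|,\qquad w_n=L\|\Delta e_n\|,\qquad h_n=2^{-n}h.$$

By (3.1) and (3.2), $\|\Delta d_n\|\le w_n+h_np_n$.

For $\|x\|\le2Lb(1-2^{-n})$ and $\|d\|\le D:=2^{-n}Lb$, the expression $f(x)+\nabla f(x)d-f(x+d)$ is $2\ell D$-Lipschitz in $x$ and $\ell D$-Lipschitz in $d$. As $L\ell D\le h_n/77$, we get

$$w_{n+1}\le\frac{h_n}{77}(3p_n+w_n),\qquad p_{n+1}\le p_n+w_n+h_np_n.$$

Thus $p_{n+1}+w_{n+1}\le(1+2h_n)(p_n+w_n)$. Since $p_0+w_0=L\|\Delta y\|$ and $\sum h_n=2h$, it follows that $p_n\le Le^{4h}\|\Delta y\|$ for every $n$. $\square$
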